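# The Effect of Total Head Count on Multi-Layer Transformer Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. (2026a) proved that a one-layer transformer needs $D$ heads to perform $D$ retrievals efficiently. They conjectured that $L$ layers of $h$ heads require $Lh\ge D$. We prove exact head thresholds for unmasked softmax transformers of every depth.

When every token performs $D$ soft retrievals, the conjectured threshold is correct. With $D$ heads in total, the task is represented exactly. With $D-1$ heads, ReLU feed-forward blocks need $\epsilon^{-c}$ neurons, whatever the weights, positional encoding and embedding dimension. On long enough sequences, bounded analytic blocks need size $\exp(\epsilon^{-c})$. The same lower bounds hold for imitating almost any transformer with $D$ heads.

We then fix the accuracy and let the length $T$ grow. Without positional encoding, we characterize what transformers with Lipschitz constants $T^{o(1)}$ can compute from the set of tokens present: each head acts as one pointer. This again gives the threshold $Lh\ge D$ when all tokens retrieve. When only the classification token retrieves, the sharp necessary condition is instead $(h+1)^L>D$.

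## 1 Introduction

A transformer (Vaswani et al., 2017) distributes its attention heads over several layers. How many heads a task requires, and how far depth can replace them, are basic questions about this design.

For one layer, Yu et al. (2026a) identified a transition at the number $D$ of features to be retrieved. Their Conjecture 1 places the multi-layer transition at $Lh=D$. Below it, they predict a parameter count of at least $\epsilon^{-k}$, with $k$ growing polynomially in $T$.

Their one-layer proof uses the fact that the whole input passes through one short vector. Between the layers of an unmasked transformer there is no such bottleneck. The hidden states can retain the entire input, tokens can work for one another, and feed-forward blocks can pack several values into one. For finite-precision encoders, polynomial size lower bounds at all constant depths would imply new circuit lower bounds (Chen et al., 2024).

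We use two arguments that need no bottleneck. At fixed length and high accuracy, we count algebraically independent derivatives, of which each head supplies about $T^2$. At fixed accuracy and large length, we choose token frequencies that make every head in every layer concentrate on one kind of token.

**Contributions.** First, we prove that a $D$-head attention layer can be approximated efficiently only by transformers with at least $D$ heads in total. The same holds for almost every deep transformer with $D$ heads. To our knowledge, this is the first exact head threshold for approximation by unmasked transformers of arbitrary depth with nonlinear feed-forward blocks.

Second, for every task that depends on the set of tokens present from a finite vocabulary, we determine the best error that position-free transformers achieve at subpolynomial cost.

Third, we deduce sharp thresholds at fixed accuracy. Head counts add across layers when all tokens retrieve, and multiply when only one does.

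## 2 Related Work

One-layer head separations appear in Yu et al. (2026a), Tesfaye et al. (2026), Hsu and Xu (2026), and Rajaraman et al. (2026). The closest multi-layer work is InfoFlow (Yu et al., 2026b). It proves a separation between one and two layers, and predicts deeper behavior with a surrogate model that tracks selected tokens and counts comparisons. Theorem 3 proves a version of its selection rule at every depth.

Chen et al. (2024) prove depth lower bounds for causal transformers. Saha et al. (2026) show, under SETH, that evaluating $Lh$ heads takes $LhT^{2-o(1)}$ time, which does not distinguish $D$ heads from $D-1$. The preprint arXiv:2612.43344 determines minimum head counts for exact realization by looped attention.

Several of our tools are classical. Counting transcendental quantities is a standard method in algebraic complexity (Bürgisser et al., 1997; see also Shamos and Yuval, 1976). Oscillation counting follows Telgarsky (2016) and Yarotsky (2017). Our pointer machines are a position-free form of unique hard attention (Hahn, 2020), with states as in the normal form of Hao et al. (2022). The choice of frequencies is inspired by the isolation lemma (Mulmuley et al., 1987). The multiplicative construction adapts pointer doubling, used for transformers by Sanford et al. (2024).

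## 3 Preliminaries

**Input and Output.** An input is $X=(x(1),\dots,x(T))$ with $x(t)\in[-1,1]^d$. A classification token at position $0$ issues queries but is not attended to. An output in $\mathbb R^l$ is read either at position $0$ or at each position in $[T]$.

**Transformer Hypothesis Class.** An architecture has embedding dimension $E\ge d,l$ and head counts $h_1,\dots,h_L\ge1$. Its total head count is
$$N=h_1+\dots+h_L .$$
Before layer $\ell$, token $t$ holds $(u(t),q(t),k(t),v(t))\in\mathbb R^{4E}$. The last three vectors are split among the heads, which compute
$$
w_i(t,s)=\frac{e^{\langle q_i(t),k_i(s)\rangle}}{\sum_{s'=1}^Te^{\langle q_i(t),k_i(s')\rangle}},\qquad o_i(t)=\sum_{s=1}^Tw_i(t,s)v_i(s).
$$
A *block* $\Phi_{\ell,t}$ maps $(u(t),o(t))\in\mathbb R^{2E}$ to the next state, or to the output if $\ell=L$. The initial state is $\Phi_{0,t}(x(t))$, with $x(0)=0$.

Blocks absorb the projections, residual connections, feed-forward networks, positional encodings and softmax scale. A transformer is *position-free* if its blocks do not depend on $t$, apart from the initial state at position $0$.

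**Size and Cost.** The *cost* of a transformer is the least $\Lambda\ge2$ such that every block is $\Lambda$-Lipschitz and $\|\Phi_{\ell,t}(0)\|_2\le\Lambda$. With bounded weights and two-layer networks, it is at most polynomial in the parameter count and softmax scale.

We also consider two concrete classes of blocks of the form
$$\Phi(y)=Ay+b+\sum_{j=1}^M a_j\,\sigma(\langle \xi_j,y\rangle+b_j).$$

- *ReLU blocks of size $M$* have $\sigma=\mathrm{ReLU}$ and unrestricted real weights.
- *Bounded analytic blocks of size $M$* have a fixed real analytic $\sigma$, such as tanh or GELU. For a fixed $B$, the entries of $\xi_j,b_j$ are at most $B$ in magnitude, and every block input that occurs has norm at most $B$. The entries of $A,b,a_j$ are at most $M$ in magnitude.

The second class imposes at each layer boundedness conditions like those of Yu et al. (2026a). It also counts the softmax scale toward $M$.

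**Approximation Problem.** A transformer $\hat H$ *$\epsilon$-approximates* $H$ if $\sup_X\|\hat H(X)-H(X)\|_\infty\le\epsilon$. Positive constants $c,C$ may change between occurrences.

## 4 Retrieval Tasks

**One retrieving token.** The generalized $D$-retrieval tasks of Yu et al. (2026a), with every position eligible, are
$$H(X)=F_0\Big(\min_s f_1(x(s)),\dots,\min_s f_D(x(s))\Big).\tag{1}$$
We assume $D\ge2$ throughout. As in that work, the $f_i$ are $C^2$, take values in $[0,1]$, and have unique, pairwise distinct minimizers. The function $F_0$ is $C^1$, with all partial derivatives nonzero at $z^*=(\min f_i)_i$. We call the task *separated* if the functions $1-f_i$ have disjoint closed supports.

**Every token retrieves.** Let $x(t)=(q_1(t),\dots,q_D(t),k(t),v(t))$, where $q_i(t),k(t)\in[-1,1]^2$ and $v(t)\in[-1,1]^m$. For $\beta>0$, define
$$
z_i(t)=\frac{\sum_s e^{\beta\langle q_i(t),k(s)\rangle}v(s)}{\sum_s e^{\beta\langle q_i(t),k(s)\rangle}}.\tag{2}
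$$
The target $Z_\beta$ outputs $(z_1(t),\dots,z_D(t))$ at position $t$. Its scalar version $\bar Z_\beta$ is the first coordinate of $T^{-1}\sum_{t,i}z_i(t)$.

**An intrinsic measure of complexity.** A *Pfaffian chain* is a list of analytic functions $g_1,\dots,g_r$ on $\mathbb R^{dT}$ such that each partial derivative of $g_j$ is a polynomial in $X,g_1,\dots,g_j$. A *Pfaffian function* is a polynomial in $X$ and such a chain. Write $\mathbb R(X)$ for the field of rational functions of the input.

**Definition 1.** A target with Pfaffian coordinates is *$D$-rich of order one* if some $DT(T-1)$ of its first partial derivatives are algebraically independent over $\mathbb R(X)$. A scalar Pfaffian target is *$D$-rich of order two* if the same holds for its second partial derivatives.

**Theorem 1 (Richness of the target class).** Let $T\ge2$.

1. For every $\beta>0$, $Z_\beta$ is $D$-rich of order one and $\bar Z_\beta$ is $D$-rich of order two.
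2. Fix a standard unmasked residual transformer architecture without normalization, with $D$ heads in total, embedding dimension $E_0\ge2\lceil\sqrt D\rceil+2$, and tanh, logistic, SiLU or GELU activation. For Lebesgue-almost every choice of weights, its map $(\mathbb R^{E_0})^T\to(\mathbb R^{E_0})^T$ is $D$-rich of order one.

The proof is in Appendix A.1.

## 5 Approximation Rates of Multi-Layer Transformers

### 5.1 Fixed length and increasing accuracy

Positional encodings are unrestricted in this subsection.

**Theorem 2 (The total head count is conserved).**

1. **Sufficiency.** Suppose $N\ge D$, $E\ge d+Dm$, and every head has dimension at least $\max(2,m)$. Then affine blocks represent $Z_\beta$ exactly. One further single-head layer represents $\bar Z_\beta$.

Now let $H$ be any $D$-rich target and fix an architecture with $N<D$. There is $c>0$ such that the following hold for its $\epsilon$-approximants of $H$, for all small $\epsilon$.

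2. **ReLU blocks.** If $T\ge D$, then $M\ge\epsilon^{-c}$. Neither $c$ nor the range of $\epsilon$ depends on $E$.
3. **Bounded analytic blocks.** If $T\ge30DE^2$, then $M\ge\exp(\epsilon^{-c})$.
4. **Arbitrary Lipschitz blocks.** If $T\ge30DE^2$ and $H$ is rich of order one, the least possible cost tends to infinity as $\epsilon\to0$.

The proof is in Appendix A.2. For $h$ heads per layer, the threshold for $Z_\beta$ is exactly $Lh\ge D$. Part (3) exceeds every power of $1/\epsilon$, so for these blocks it is stronger than the conjectured rate. By Theorem 1(2), parts (2)–(4) apply to almost every $D$-head transformer. Removing even one head from such a network cannot be repaired cheaply by retraining it and rearranging its layers.

**Remark (the restriction on $E$).** The order $\sqrt T$ in part (4) cannot be improved when $D>5$. Let $T=r^2$ and arrange the positions in an $r\times r$ grid. A head with weights proportional to $2$ on one row and $1$ elsewhere, together with a uniform head, recovers that row's sum exactly.

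Store each input in a slot indexed by its column. With three heads, token $(a,b)$ collects rows $a$ and $b$. It computes the numerators and denominators in (2) for the queries of row $a$ against the keys of row $b$. Two heads in a second layer add these along row $a$. Thus five heads represent $Z_\beta$ exactly, at finite cost, with $E=O(Dm\sqrt T)$.

### 5.2 Fixed accuracy and increasing length

Transformers are position-free in this subsection. The lower bounds allow any embedding dimension and any Lipschitz blocks.

Fix a finite vocabulary $\mathcal A\subset[-1,1]^d$, whose elements we call letters. In a *set task*, each required output depends only on the token's own letter and on the set $S\subseteq\mathcal A$ of letters present.

**Definition 2.** A *pointer machine* with heads $(h_1,\dots,h_L)$ assigns a *view* to each letter of $S$ and to the classification token. Initially, a view is the letter itself, or a special symbol for the classification token.

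For each layer, head and view, the machine specifies a total order on possible views, independently of $S$. The head selects the highest-ranked current view among the letters of $S$. The new view is the tuple consisting of the old view and the $h_\ell$ selected views. The output is any function of the final view.

**Theorem 3 (Each head is one pointer).** Fix a set task and head counts. Let $e^*$ be the least worst-case error of a pointer machine with these head counts.

1. A transformer with these head counts attains error $e^*$ on $\mathcal A^T$ at cost $O(\log T)$. Its embedding dimension and ReLU block size are independent of $T$.
2. There are $c,C>0$ such that, for large $T$, every transformer with these head counts and cost $\Lambda$ has error at least $e^*-\Lambda^CT^{-c}$.

Cost $O(T)$ always suffices, since one uniform head computes the letter frequencies and a block can threshold them at $1/T$. Hence the optimal cost is $O(\log T)$ for $\epsilon\ge e^*$ and $T^{\Theta(1)}$ for $\epsilon<e^*$.

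**Theorem 4 (Thresholds at fixed accuracy).** In (1) and (2), the constants $\epsilon_0,c,C_0>0$ are independent of $T$ and $E$, and $T$ is large.

1. **Every token retrieves.** If $\sum_\ell h_\ell<D$ and $\beta\ge C_0\log T$, then $\epsilon_0$-approximating $Z_\beta$ requires cost at least $T^c$. For $m$ large enough in terms of $D$, one may take $\epsilon_0=1/2$.
2. **One token retrieves.** If $\prod_\ell(h_\ell+1)\le D$, then $\epsilon_0$-approximating any given task (1) requires cost at least $T^c$.
3. **Sharpness.** If $\prod_\ell(h_\ell+1)>D$, every separated task (1) can be $\epsilon$-approximated at cost $O(\epsilon^{-1}\log(T/\epsilon))$. Only the softmax scale depends on $T$ and $\epsilon$.

The proofs are in Appendices A.3 and A.4. Part (1) is also sharp: for $\beta=C_0\log T$, the position-free construction in Theorem 2(1) is exact at cost $O(\log T)$.

Part (3) shows that $Lh\ge D$ is not necessary for the tasks (1) themselves. Their input tokens have no queries of their own and can collect information for the classification token. The experiment supporting the conjecture in Yu et al. (2026a) was position-free, with $D=4$ and $L=2$. Both formulas put that transition at $h=2$. At $D=7$ and $L=3$ they differ, giving $h=3$ for the conjecture and $h=1$ for separated tasks.

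**Remark (positions).** Part (2) needs the position-free hypothesis. Otherwise position $i\le D$ can retrieve the $i$th minimum into slot $i$, and a second single-head layer can average these $D$ positions.

## 6 Conclusion

The exchange rate between heads and depth depends on how many tokens must retrieve. When all do, the total head count is the governing resource, and one missing head changes the approximation rate. When one does and positions are unavailable, the governing quantity is $\prod_\ell(h_\ell+1)$.

**Limitations.** The results are asymptotic. The constants in Theorem 2 depend on $T$ and are not estimated, and the exponents in Theorems 3 and 4 are very small. For ReLU blocks we prove the threshold, but not an exponent growing with $T$. We do not know whether all non-separated tasks (1) attain the threshold of Theorem 4. We report no experiments.

## A Proofs of Main Theorems

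### A.1 Proof of Theorem 1

**Proof Sketch.** Derivatives with respect to the values reveal the attention weights. Ratios of these weights are algebraically independent exponentials.

**Lemma 1.** Let $P_1,\dots,P_n$ be real polynomials without constant terms, linearly independent over $\mathbb Q$. Then $e^{P_1},\dots,e^{P_n}$ are algebraically independent over $\mathbb R(X)$.

*Proof.* After clearing denominators, a relation has the form $\sum_\alpha R_\alpha e^{\langle\alpha,P\rangle}=0$, with nonzero polynomials $R_\alpha$. Differences of distinct exponents are nonconstant polynomials. On a generic ray $X=\tau X_0$, they remain nonconstant and the $R_\alpha$ remain nonzero. As $\tau\to\infty$, one term dominates all the others, a contradiction. ∎

**Lemma 2.** Analytic functions $g_1,\dots,g_n$ on $\mathbb R^{dT}$ are linearly independent if and only if $\det(\partial^{\alpha_i}g_j(0))_{i,j}\ne0$ for some multi-indices $\alpha_i$. If they are dependent, every such determinant vanishes at every point.

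*Proof.* The functions are independent exactly when their Taylor series at $0$ are. A linear relation passes to all derivatives. ∎

**The targets are Pfaffian.** Proceed through the layers, listing the exponentials of the scores and then the reciprocals of their row sums. Since $\partial e^P=e^P\partial P$ and $\partial(1/S)=-(1/S)^2\partial S$, these form a chain. Each neuron adds its tanh or logistic value, or, for GELU, the Gaussian density and distribution function.

**Part (1).** Let $w_i(t,s)$ be the weights in (2). For $s\ge2$,
$$\frac{w_i(t,s)}{w_i(t,1)}=e^{\beta\langle q_i(t),k(s)-k(1)\rangle}.$$
Each of these $DT(T-1)$ exponents contains a monomial absent from all the others. By Lemma 1, the weights generate a field of transcendence degree at least $DT(T-1)$ over $\mathbb R(X)$. Since $w_i(t,s)=\partial z_i(t)_1/\partial v(s)_1$, the claim for $Z_\beta$ follows.

For the scalar target, fix $i,t$ and put $\bar k=\sum_sw_i(t,s)k(s)_1$. Then
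$$a_s:=\frac T\beta\,\frac{\partial^2\bar Z_\beta}{\partial q_i(t)_1\,\partial v(s)_1}=w_i(t,s)\big(k(s)_1-\bar k\big).$$
Thus $\sum_sa_s/(k(s)_1-\bar k)=1$. Clearing denominators gives an equation of degree $T$ for $\bar k$, with leading coefficient $\pm1$. Hence $\bar k$ and all the weights are algebraic over the field generated by $X$ and the second derivatives. That field therefore also has transcendence degree at least $DT(T-1)$ over $\mathbb R(X)$.

**Part (2).** We first exhibit one rich choice of weights. Reserve two coordinates $q,k$, then $\lceil\sqrt D\rceil$ source coordinates and equally many destination coordinates. Set the feed-forward outputs to zero. Give head $i$ the score $\lambda_iq(t)k(s)$, with the $\lambda_i$ linearly independent over $\mathbb Q$. Let it read source $a_i$ and write to destination $b_i$, where the pairs $(a_i,b_i)$ are distinct.

No coordinate read by a head is ever changed. So the derivative of output $b_i$ at position $t$ with respect to input $a_i$ at position $s$ is $w_i(t,s)$. By Lemma 1, some $DT(T-1)$ of these derivatives are algebraically independent over $\mathbb R(X)$.

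Now let the weights vary and keep the same choice of derivatives. For each $\Delta$, consider the monomials of degree at most $\Delta$ in $X$ and these derivatives. Lemma 2 gives a determinant that is nonzero at our example. It is analytic in the weights, so it vanishes only on a null set. Outside the countable union of these null sets, all the monomials are linearly independent. ∎

### A.2 Proof of Theorem 2

**Proof Sketch.** Transformers with too few heads satisfy a polynomial differential equation that the target violates. Their derivatives must therefore differ from those of the target. A small uniform error then forces many oscillations.

For a polynomial $\Pi$ in $X$ and finitely many partial derivatives of a map $G$, write $\Pi[G](X)$ for its value. Call $\Pi$ an *obstruction* if $\Pi[H]\not\equiv0$.

For ReLU blocks, define derivatives at $X$ by freezing the activation pattern at $X$, treating zero preactivations as inactive. Freezing gives a transformer with affine blocks that agrees with $\hat H$ wherever that pattern occurs.

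**Lemma 3.** If $N<D\le T$, there is an obstruction, independent of $E$, such that $\Pi[\hat H]\equiv0$ for all transformers with ReLU blocks.

*Proof.* It suffices to treat affine blocks. Their outputs are polynomials in $X$ and the attention weights. The derivative of a weight is
$$\partial w(t,s)=w(t,s)\Big(\partial\rho(t,s)-\sum_{s'}w(t,s')\,\partial\rho(t,s')\Big),\tag{3}$$
where $\rho$ is the score. By induction, first and second derivatives of the outputs are also such polynomials, of degree at most some $b=b(L)$. Each row of weights sums to one, so they can be written in terms of
$$n_0=dT+N(T+1)(T-1)$$
functions. Our hypotheses give $n_0<n_1:=dT+DT(T-1)$.

Consider the monomials of degree at most $\Delta$ in $X$ and the derivatives selected in Definition 1. For $H$, these $\binom{n_1+\Delta}{n_1}$ functions are linearly independent. For $\hat H$, they lie in a space of dimension at most $\binom{n_0+b\Delta}{n_0}$, which is smaller when $\Delta$ is large. A determinant from Lemma 2 is the required $\Pi$. ∎

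**Lemma 4.** If $N<D$ and $T\ge30DE^2$, there is an obstruction such that $\Pi[\hat H]\equiv0$ whenever the blocks are smooth. If $H$ is rich of order one, then also $\Pi[\hat H]=0$ almost everywhere whenever the blocks are Lipschitz.

*Proof.* Fix $X$ and first suppose the blocks are smooth. By (3), first and second derivatives of an attention operation are polynomials in its weights, queries, keys and values. The Jacobian of $\hat H$ is therefore a polynomial in these quantities and the Jacobians of the blocks.

For a scalar output, the Hessian is a sum of terms $J^\top QJ$, one for each block and attention operation. Here $J$ is the Jacobian of that operation's input with respect to $X$. The matrix $Q$ is the operation's Hessian, contracted with the gradient of the final output with respect to the operation's output. For attention, $Q$ is a polynomial in the quantities already listed. For a block, treat the entries of $Q$ as further variables.

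Thus the relevant derivatives of $\hat H$ are fixed polynomials, depending only on the architecture and $T$, in the following variables for each of the $T+1$ tokens:

- $N(T-1)$ attention weights;
- $3LE$ query, key and value coordinates;
- at most $8E^2+4E^2$ matrix entries for each of $L+1$ blocks.

Since $L\le N\le D-1$, their number is at most
$$
\begin{aligned}
(T+1)\big(N(T-1)+27LE^2\big)&\le(D-1)T(T-1)+28(D-1)E^2(T+1)\\
&<DT(T-1).
\end{aligned}
$$
The last step uses $28(D-1)E^2\le T-2$. The polynomials corresponding to the $DT(T-1)$ derivatives in Definition 1 outnumber their variables, so they satisfy a nonzero polynomial relation $\Pi$. By richness, $\Pi[H]\not\equiv0$.

For Lipschitz blocks, Rademacher's theorem makes all intermediate values differentiable in $X$ almost everywhere. At such a point, let $J_{\rm in}$ and $J_{\rm out}$ be the Jacobians of a block's input and output. The Lipschitz condition gives $\ker J_{\rm in}\subseteq\ker J_{\rm out}$. Hence $J_{\rm out}=AJ_{\rm in}$ for some matrix $A$, which can replace the block's Jacobian above. ∎

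**Lemma 5.** Let $\Pi$ be an obstruction involving derivatives of order at most $\nu$, where $\nu\ge1$. Suppose $\hat H$ $\epsilon$-approximates $H$ and $\Pi[\hat H]\equiv0$. Put $e=\hat H-H$. Suppose every axis-parallel segment in the input cube splits, apart from finitely many points, into at most $n$ intervals on which each $\partial^\alpha e$ with $|\alpha|<\nu$ is coordinatewise monotone and has the corresponding next partial as its derivative. Then $n\ge c\epsilon^{-1/\nu}$, where $c$ depends only on $H$ and $\Pi$.

*Proof.* Take $X$ uniform on the cube. Since $\Pi[H]$ is analytic and not identically zero, it is bounded away from zero on a set of probability greater than $1/2$. The derivatives of $H$ are bounded on the cube. By continuity of $\Pi$, there is $\kappa>0$ such that at each point of this set some derivative of $e$ of order at most $\nu$ has magnitude at least $\kappa$.

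Let $g$ be a coordinate of $\partial^\alpha e$ with $|\alpha|<\nu$, and let $g'$ be one of its partials. Along a segment in that direction, monotonicity gives $\int_{\{|g|\le a\}}|g'|\le2na$. Segments have length $2$, so Markov's inequality and Fubini's theorem give
$$\Pr\big(|g|\le a,\ |g'|>\lambda a\big)\le n/\lambda .$$
Apply this with $a=\lambda^{|\alpha|}\epsilon$ and $\lambda=Cn$. For large $C$, a union bound shows that, with probability greater than $1/2$, all derivatives of $e$ of order at most $\nu$ are bounded by $(Cn)^\nu\epsilon$. The two events intersect, so $(Cn)^\nu\epsilon\ge\kappa$. ∎

We use the following form of the theorem of Khovanskii (1991). *Suppose a Pfaffian function has a chain of length $r$, and all defining polynomials have degree at most $b\ge1$. Then its restriction to a line is identically zero or has at most $C_rb^{r+1}$ zeros.*

**Part (1).** Keep $x(t)$ and the completed answers in $u(t)$. Assign one head to each $z_i$. All required blocks are affine. A further head with zero queries averages the answers for $\bar Z_\beta$.

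**Part (2).** Restrict to an axis-parallel segment. On an interval where all earlier activation patterns are constant, each preactivation of the next block is Pfaffian. Its chain length and degrees are bounded independently of $M$, $E$ and the weights. Thus the $(T+1)M$ neurons at that stage split the interval into at most $CM$ intervals of constant pattern.

After $L+1$ stages there are at most $CM^{L+1}$ intervals. On each, Khovanskii's bound applies to the finitely many derivatives of $e$ of order at most $\nu$. Cutting at their isolated zeros gives the hypothesis of Lemma 5 with $n\le CM^{L+1}$. Lemmas 3 and 5 yield $M\ge c\epsilon^{-1/(\nu(L+1))}$.

**Part (3).** We may assume $M\ge2$. For block inputs of norm at most $B+1$, all preactivations lie in a fixed compact interval. By Bernstein's theorem on analytic functions, $\sigma$ has polynomial approximants there of degree $r$ and error $Ce^{-cr}$.

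Replace $\sigma$ by such a polynomial. Each block changes by at most $CM^2e^{-cr}$ on these inputs. The original blocks and the attention operations have Lipschitz constants at most $M^C$ on the relevant ranges. By induction, the accumulated error is at most $M^Ce^{-cr}$, as long as this quantity is at most $1$. Taking $r=\lceil C\log(M/\epsilon)\rceil$ gives a $2\epsilon$-approximant with polynomial blocks.

This approximant has a Pfaffian chain of fixed length, with degrees at most $Cr^C$. So Lemma 5 applies with $n\le Cr^C$, using the obstruction of Lemma 4. We obtain $(\log(M/\epsilon))^C\ge c/\epsilon$, which gives the claim for small $\epsilon$.

**Part (4).** Suppose approximants of bounded cost have errors tending to zero. By Arzelà–Ascoli, a subsequence of their blocks converges locally uniformly to Lipschitz blocks. The limiting transformer equals $H$. Lemma 4 then gives $\Pi[H]=0$ almost everywhere, a contradiction. ∎

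### A.3 Proof of Theorem 3

**Proof Sketch.** Repeating a letter $\mu$ times effectively adds $\log\mu$ to its score. There are finitely many views, so one choice of multiplicities can separate all possible competing scores.

**Lemma 6.** Fix $\mathcal A$ and the head counts. For large $T$ and every position-free transformer of cost $\Lambda$, there is a pointer machine with the same head counts and the following property. For every nonempty $S\subseteq\mathcal A$, some length-$T$ sequence with letter set $S$ makes their outputs differ by at most $\Lambda^CT^{-c}$. The constants do not depend on $E$.

*Proof.* Assign an ideal state to every possible view. An initial view receives its embedding. At layer $\ell$, the view $(\omega_0,\dots,\omega_{h_\ell})$ receives
$$\Phi_\ell\big(u(\omega_0),v_1(\omega_1),\dots,v_{h_\ell}(\omega_{h_\ell})\big).$$
Let $a(\omega)$ be the letter that owns $\omega$, and put $\rho_i(\omega,\omega')=\langle q_i(\omega),k_i(\omega')\rangle$.

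Let $n_*\ge1$ bound the number of tuples $(\ell,i,\omega,\omega',\omega'')$ with $a(\omega')\ne a(\omega'')$ both in $\mathcal A$. Put $R=\lfloor T^{1/(3n_*)}\rfloor$. We choose integers $n_a\in\{0,\dots,n_*\}$ such that every such tuple satisfies
$$\big|\rho_i(\omega,\omega')-\rho_i(\omega,\omega'')+(n_{a(\omega')}-n_{a(\omega'')})\log R\big|\ge\tfrac12\log R.\tag{4}$$
This can be done one letter at a time, since each condition involving an earlier letter excludes at most one integer.

The pointer machine ranks $\omega'$ by $\rho_i(\omega,\omega')+n_{a(\omega')}\log R$, breaking ties arbitrarily. It outputs the ideal state of the final view.

Given $S$, let $W=\sum_{a\in S}R^{n_a}$ and $j=\lfloor T/W\rfloor$. For large $T$ we have $W\le\sqrt T$, so $j\ge W$. Repeat $a$ exactly $jR^{n_a}$ times, and give the fewer than $W$ remaining positions to one letter. Every multiplicity then lies in $[jR^{n_a},2jR^{n_a}]$. By (4), a head applied to the ideal states puts total weight at most $2|\mathcal A|R^{-1/2}$ outside the letter selected by the machine.

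All true and ideal states have norm at most $\Lambda^C$. Softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$. Hence each layer is $\Lambda^C$-Lipschitz on these states, measured by the maximum Euclidean norm over tokens, independently of $T$ and $E$. If $\Delta_\ell$ is the largest discrepancy after layer $\ell$, then
$$\Delta_0=0,\qquad\Delta_\ell\le\Lambda^C\big(\Delta_{\ell-1}+R^{-1/2}\big).$$
This gives $\Delta_L\le\Lambda^CT^{-c}$. ∎

Part (2) of the theorem follows by choosing $S$ on which this machine has error at least $e^*$.

For part (1), encode views as one-hot vectors and use them as keys and values. A query is the vector of integer ranks specified by the machine, multiplied by $\log(4h_\ell T)$. Each head's output is then within $1/(4h_\ell)$ of the selected one-hot vector, coordinatewise.

For a candidate new view, add the $h_\ell+1$ coordinates corresponding to its components. The sum is at least $h_\ell+3/4$ for the correct view and at most $h_\ell+1/4$ otherwise. A ramp made of two ReLUs recovers the new one-hot coordinate exactly. A final linear map gives the machine's output. Only the query scale depends on $T$. ∎

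### A.4 Proof of Theorem 4

**Proof Sketch.** A pointer machine cannot always report a value absent from its view. One view contains at most $\prod_\ell(h_\ell+1)$ letters. When every letter has $D$ queries, there are also too few ways to choose pointers to serve all query patterns.

**Part (1).** Put $K=2^{D^2}$ and let $p_1,\dots,p_K$ be equally spaced on the unit circle. Fix $V>DK^{1+2^D}$. Choose $V$ values in $[-1,1]^m$ at pairwise $\ell^\infty$ distance at least $4\epsilon_0$. If $2^m\ge V$, vertices of the cube give $\epsilon_0=1/2$.

An instance consists of a query pattern $\pi\in[K]^{K\times D}$ and values $v_1,\dots,v_K$ from this list. Its letters are
$$\big(p_{\pi(a,1)},\dots,p_{\pi(a,D)},p_a,v_a\big),\qquad a\in[K].$$
For $C_0$ large, on every sequence with these letters, output $i$ of $Z_\beta$ at letter $a$ is within $2/T$ of $v_{\pi(a,i)}$.

A run of a pointer machine gives a table recording the index selected by each letter at each head. There are $K^{KN}$ possible tables. A table determines the *shape* of every final view, meaning the ordered list of indices occurring in it. Each shape has $\prod_\ell(h_\ell+1)\le2^N$ entries.

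Say that a table *covers* $\pi$ if $\pi(a,i)$ occurs in the shape of $a$ for all $a,i$. One table covers at most $2^{NKD}$ patterns. Since $N<D$,
$$K^{KN}2^{NKD}<K^{KD}.$$
Fix a pattern covered by no table. This fixes a vocabulary of $KV$ letters.

Consider any pointer machine, and draw the values independently and uniformly. Fix $a$, $i$, and a shape omitting $\pi(a,i)$. Filling this shape with the drawn letters gives a view independent of $v_{\pi(a,i)}$. Its $i$th output is therefore at distance less than $2\epsilon_0$ from that value with probability at most $1/V$.

There are at most $DK^{1+2^N}<V$ such triples. So for some choice of values, all of them fail. The actual run realizes one of these triples, because its table does not cover $\pi$. Thus every pointer machine errs by at least $2\epsilon_0$ on some instance. By Lemma 6, the transformer errs by at least $2\epsilon_0-2/T-\Lambda^CT^{-c}$, which proves the claim.

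**Part (2).** Choose small connected compact neighborhoods $U_i$ of the minimizers, relative to the cube, such that $\max_{U_i}f_i<\min_{U_j}f_i$ for $j\ne i$. Choose $\delta,\gamma>0$ so that $f_i(U_i)\supseteq[z_i^*,z_i^*+\delta]$ and $|\partial_iF_0|\ge\gamma$ on the product of these intervals.

Put $V=D^D$. Take letters $a_{i,j}\in U_i$ with $f_i(a_{i,j})=z_i^*+j\delta/V$ for $j\in[V]$. An instance contains one letter $a_{i,j_i}$ for each $i$. Changing only $j_i$ changes the target by at least $\gamma\delta/V$.

The final view of the classification token contains $\prod_\ell(h_\ell+1)-1\le D-1$ input letters. Its shape, the list of their first indices, has at most $D^{D-1}$ possibilities. Each shape omits some index $i$. For that shape, with the other choices fixed, the output has error below $\gamma\delta/(2V)$ for at most one $j_i$.

The fraction of instances answered this accurately is therefore at most $D^{D-1}/V<1$. Hence $e^*\ge\gamma\delta/(2V)$, and Theorem 3 gives the claim with $\epsilon_0=\gamma\delta/(4V)$.

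**Part (3).** Write $g_i=1-f_i$ and $g_i^*=\max_sg_i(x(s))$, and put $g_0=0$. Label the indices $0,\dots,D$ by distinct words in $\prod_\ell\{0,\dots,h_\ell\}$. A *level-$\ell$ group* consists of the indices whose words agree after digit $\ell$. Level-$0$ groups are singletons, and the level-$L$ group contains all indices. Each level-$\ell$ group has at most $h_\ell+1$ subgroups at the previous level.

Choose a Lipschitz map $\chi$ equal to the $i$th basis vector on the support of $g_i$. Each token stores $\chi(x)$, $g(x)$, and an estimate $y$, initially $g(x)$. The classification token has the $0$th basis vector and $g=y=0$.

At layer $\ell$, a token labelled $i$ assigns one head to each other subgroup $J$ of its level-$\ell$ group. That head uses values $y(s)$ and scores
$$\lambda\sum_{j\in J}g_j(x(s)),\qquad\lambda=\eta^{-1}\log(T/\eta),$$
where $\eta\in(0,1)$. These queries are linear functions of $\chi$, which also defines them for unlabelled tokens. Each token replaces $y$ by the coordinatewise maximum of $y$ and its head outputs. The inequalities $0\le y_j\le g_j^*$ are preserved at all tokens.

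Call an input token *$i$-good* if $g_i(x)>0$ and $g_i(x)\ge g_i^*-\eta$. Call the classification token $0$-good. We claim that after layer $\ell$, every $i$-good token has
$$y_j\ge g_j^*-(\ell+1)\eta$$
for all $j$ in the level-$\ell$ group of $i$.

This holds for $\ell=0$. For the induction step, the token's own subgroup is already covered. Take another subgroup $J$ and put $\mu=\max_{j\in J}g_j^*$. If $\mu\le\eta$, the claim follows from $y\ge0$. Otherwise, because the supports are disjoint, every token with score above $\lambda(\mu-\eta)$ is good for an index in $J$. The remaining tokens have total weight at most $Te^{-\lambda\eta}=\eta$. Averaging therefore loses at most a further $\eta$, proving the claim.

The classification token outputs $F_0(1-y_1,\dots,1-y_D)$, with error $O(\eta)$. Taking $\eta$ proportional to $\epsilon$ gives the stated cost. ∎
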